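\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{microtype}
\usepackage{xspace}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\minsat}{\textup{Min-SAT}\xspace}
\newcommand{\maxsat}{\textup{Max-SAT}\xspace}
\newcommand{\compl}[1]{\overline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Pass--Space Tradeoff for Minimum Satisfiability in Data Streams}
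\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the minimum satisfiability problem (\minsat), we are given $m$ clauses of arbitrary width over $n$ Boolean variables and must output an assignment that satisfies as few of them as possible. Vu (COCOON 2022) gave a single-pass streaming algorithm that finds a constant approximation in $\tO(n^2)$ space, and proved an $\Omega(n)$ lower bound.

We determine the space exponent of this problem for every fixed number $p$ of passes. Suppose that $m=\poly(n)$ clauses are inserted in an arbitrary order and that the algorithm must succeed with probability $2/3$. For every approximation ratio $\alpha$ with $\alpha=\omega(1)$ and $\alpha=n^{o(1)}$, the optimal space is
\[
n^{F_{2p+1}/(F_{2p+1}-1)\,\pm\, o(1)},
\]
where $F_k$ is the $k$th Fibonacci number. For $p=1,2,3,4$ the exponents are $2$, $5/4$, $13/12$ and $34/33$. The algorithms run in polynomial time, and the lower bounds also hold for constant ratios. In particular:
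\begin{itemize}
\item In one pass, even an $n^{o(1)}$ approximation requires $n^{2-o(1)}$ space.
\item In two passes, $\tO(n^{5/4})$ space suffices for an $O(\log n)$ approximation.
\end{itemize}
We also show that $\Theta(\log\log n)$ passes are necessary and sufficient to find a constant approximation in $\tO(n)$ space.
\end{abstract}

\newpage

\section{Introduction}

\paragraph{Problem overview.} An instance of \minsat consists of clauses $C_1,\ldots,C_m$, each a disjunction of literals over the variables $x_1,\ldots,x_n$. The cost of an assignment is the number of clauses that it satisfies, and $\opt$ denotes the least cost. An $\alpha$ approximation is an assignment of cost at most $\alpha\cdot\opt$. Kohli et al.\ \cite{KKM94} introduced the problem, proved it NP-hard, and gave a randomized 2-approximation. Marathe and Ravi \cite{MR96} observed that it amounts to minimum vertex cover in the \emph{conflict graph}, in which two clauses are adjacent if they contain opposite literals.

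\paragraph{The data stream model.} The clauses arrive one at a time in an arbitrary order, and there are no deletions. A $p$-pass algorithm reads the same sequence $p$ times and then outputs an assignment. Space is measured in bits. Since a clause may contain up to $n$ literals, the input may take $\Theta(mn)$ bits, while the output takes $n$ bits.

\paragraph{Motivation and past work.} Vu \cite{Vu24} studied how much space is needed to find a good assignment in this model. For \maxsat, one pass and $\tO(n/\epsilon^3)$ space give a $1-\epsilon$ approximation. That algorithm may discard wide clauses, because a slightly perturbed assignment satisfies them anyway. In \minsat, wide clauses are the ones that are hard to avoid. Here Vu gave a single-pass algorithm that matches any offline ratio up to $\epsilon$ in $\tO(n^2/\epsilon^2)$ space. The same paper has a $2\sqrt{fn}$ approximation in $\tO(n)$ space when each variable occurs at most $f$ times, and an $\Omega(n)$ lower bound. This left open whether \minsat really needs more space than \maxsat. We are not aware of an earlier superlinear lower bound or of an earlier multi-pass algorithm.

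Most work on streaming constraint satisfaction treats constraints of bounded arity and asks for the optimum value or for satisfiability; see for example \cite{CGV20,FMW25,SV26}. Three other lines of work are closer to ours.

First, the cost of an assignment is a coverage function of its true literals. Chierichetti et al.\ \cite{CGK26}, building on Liberty et al.\ \cite{LMTU16}, showed that a sketch preserving all values of a coverage function to within a small constant error needs $\Omega(n^2)$ bits. An algorithm for \minsat need not preserve all values, and we allow it a large ratio and many passes.

Second, Assadi et al.\ \cite{ABLLW25} proved single-pass lower bounds for load balancing using \emph{matching contractors}, a strengthening of Ruzsa--Szemer\'edi graphs; see also \cite{HMT26}. The gadget in our lower bound is a graph of this kind.

Third, $\Theta(\log\log n)$ is the number of passes needed in near-linear space for maximal independent set \cite{ACGMW15,AKNS24} and for approximate matching in dynamic graph streams \cite{ABKNS25}. The upper bound extends to vertex cover \cite{Vel24}. These algorithms do not apply directly to the conflict graph. Its edges never appear in the stream, and testing a single edge means comparing two clauses of up to $n$ bits each.

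\paragraph{Main results.} Let $F_0=0$, $F_1=1$ and $F_{k}=F_{k-1}+F_{k-2}$, and define
\[
\sigma_p=\frac{F_{2p+1}}{F_{2p+1}-1}.
\]
We show that $\sigma_p$ is the space exponent of \minsat in $p$ passes.

\begin{theorem}\label{thm:upper}
Let $1\le p\le\log n$ and $1\le h\le\log(mn)$ be integers. There is a randomized polynomial-time $p$-pass algorithm for \minsat that uses $\tO\big((mn)^{1/h}\,n^{\sigma_p}\big)$ space and outputs an $O(ph)$ approximation with probability at least $2/3$.
\end{theorem}

Taking $h=\lfloor\log(mn)\rfloor$ gives an $O(p\log(mn))$ approximation in $\tO(n^{\sigma_p})$ space. If $m=\poly(n)$ and $p$ and $\eta>0$ are fixed, we obtain a constant approximation in $\tO(n^{\sigma_p+\eta})$ space.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $1\le p\le\frac18\log\log n$ and $(\log n)^{-1/25}\le\eta\le1$, and put $\gamma=c\eta^{15}/F_{2p+1}$. Any $p$-pass algorithm that outputs an $n^{\gamma}$ approximation to \minsat with probability at least $2/3$ uses at least $n^{\sigma_p-\eta}$ space. This holds even if the stream has at most $n$ clauses, all distinct.
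\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $p\ge1$, and let $n\le m\le\poly(n)$. If $\alpha=\omega(1)$ and $\alpha=n^{o(1)}$, then the $p$-pass space complexity of finding an $\alpha$ approximation to \minsat on at most $m$ clauses is $n^{\sigma_p\pm o(1)}$.
\end{corollary}

Thus the quadratic space of Vu's algorithm is optimal up to a factor $n^{o(1)}$, even for far weaker guarantees. A second pass lowers the exponent to $5/4$, and $\sigma_p-1$ decays exponentially in $p$. We also determine how many passes bring the space down to roughly the size of the output.

\begin{theorem}\label{thm:loglog}
There is a randomized polynomial-time algorithm for \minsat that uses $O(\log\log n)$ passes and $\tO(n)$ space and outputs an $O(1)$ approximation with probability at least $2/3$. Conversely, any $\tO(n)$-space algorithm that outputs a $2^{(\log n)^{1/3}}$ approximation with probability at least $2/3$ needs $\Omega(\log\log n)$ passes.
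\end{theorem}

Our lower bounds concern algorithms that output an assignment; they do not cover estimating $\opt$ alone. For a fixed constant ratio and $p\ge2$, the factor $(mn)^{1/h}$ in Theorem~\ref{thm:upper} leaves a gap in the exponent, which tends to zero as the ratio grows.

\paragraph{Techniques.} The algorithm works in $2p-1$ stages, alternately storing the earlier and the later sides of the conflicts. Suppose that in stage $j$ a literal has about $s_j$ relevant occurrences on the side being stored. We sample literals at rate $1/s_{j-2}$ and clauses at rate $1/s_{j-1}$, and compute a greedy matching on the sample. After paying for $O(\opt)$ clauses, an average literal, \emph{sampled or not}, is left with about $s_{j-2}$ occurrences on the stored side or about $s_{j-1}$ on the other side. The sample has size about $ns_j/(s_{j-1}s_{j-2})$. With space $nK$ we can therefore afford $s_j=Ks_{j-1}s_{j-2}$, which is the source of the Fibonacci numbers.

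The lower bound follows the hierarchical embedding approach of \cite{AKNS24,ABKNS25}: one player holds many collections of smaller instances, and the other knows which collection matters. Packing whole instances of the previous level gives a recurrence in which the exponents double, and this is too weak here. We use the fact that the clauses to be packed split into pieces that come from \emph{two} levels down. Packing these pieces separately gives the same recurrence as the algorithm.

\paragraph{Notation and preliminaries.} We treat clauses as sets of literals and write $\compl{\ell}$ for the negation of a literal $\ell$. The notation $\tO$ hides $\polylog(mn)$ factors, $\log$ is to base 2, and $[k]=\{1,\ldots,k\}$. We assume that $n$ is large and that the algorithm knows $n$ and an upper bound $m$ on the length of the stream. Our algorithms allow duplicate clauses.

We write $\MI(\cdot\,;\cdot)$ for mutual information. If $X_1,\ldots,X_k$ are independent, then $\sum_i\MI(X_i;Z)\le\MI(X_1,\ldots,X_k;Z)$. By Pinsker's inequality, the expected total variation distance between the law of $X$ given $Z$ and the law of $X$ is at most $\sqrt{\MI(X;Z)}$.

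\paragraph{Chernoff bounds.} Let $X$ be a sum of $d$ independent random variables in $[0,1]$, with mean $\mu$. Then $\prob{X\le\mu/2}\le e^{-\mu/8}$, and $\prob{X\ge x}\le2^{-x}$ for $x\ge6\mu$. Each of $\prob{X\ge\mu+x}$ and $\prob{X\le\mu-x}$ is at most $e^{-2x^2/d}$ for $x\ge0$.

\paragraph{Organization.} Section~\ref{sec:alg} contains the algorithms and Section~\ref{sec:lb} the lower bounds. The gadget used in Section~\ref{sec:lb} is constructed in the Appendix.

\section{Streaming Algorithms for \minsat}\label{sec:alg}

We drop every clause that contains both a literal and its negation, since it adds the same amount to all costs. We have $\opt=0$ exactly when no variable occurs with both signs. As in \cite{Vu24}, this case is solved on the side in $O(n)$ space, so we assume $\opt\ge1$.

\paragraph{An ordered conflict graph.} For every clause $C_i$ we create an \emph{early} vertex $i^-$ and a \emph{late} vertex $i^+$, both at \emph{position} $i$. For each of the $2n$ literals $\ell$, let $G_\ell$ be the bipartite graph on
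\[
\{i^-:\ell\in C_i\}\cup\{k^+:\compl{\ell}\in C_k\}
\]
in which $i^-$ and $k^+$ are adjacent when $i<k$. For $0\le t\le m$, the \emph{biclique} $(\ell,t)$ consists of the early vertices of $G_\ell$ at positions at most $t$ and the late vertices of $G_\ell$ at positions greater than $t$.

Fix an optimal assignment, and let $V^\star$ contain both vertices of every clause that it satisfies. Then $|V^\star|=2\opt$, and $V^\star$ covers all edges of all the graphs $G_\ell$. Since $\ell$ or $\compl\ell$ is true, every biclique has a side with at most $\opt$ vertices.

Our algorithms will \emph{delete} vertices, which means that they agree to pay for the corresponding clauses. A vertex that has not been deleted is \emph{alive}.

\begin{lemma}\label{lem:round}
Given a position $t_\ell$ for every literal $\ell$, set each variable $x$ to true if and only if $t_x\ge t_{\compl{x}}$. The cost of this assignment is at most the number of deleted vertices plus the number of alive vertices in the bicliques $(\ell,t_\ell)$.
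\end{lemma}

\begin{proof}
Suppose that $C_i$ contains a true literal $\ell$, so that $t_\ell\ge t_{\compl\ell}$. If $i\le t_\ell$, then $i^-$ lies in the biclique $(\ell,t_\ell)$. Otherwise $i>t_{\compl\ell}$, and $i^+$ lies in the biclique $(\compl\ell,t_{\compl\ell})$. Hence every satisfied clause has a vertex in one of these bicliques.
\end{proof}

\paragraph{The sampling step.} Our basic operation is a \emph{sweep}. In a sweep, the alive vertices of one kind (early or late) are \emph{stored}, and those of the other kind are \emph{probing}. The \emph{list} of $\ell$ consists of the stored vertices of $G_\ell$. It is in stream order if early vertices are stored, and in reverse stream order otherwise. In both cases the stored side of a biclique $(\ell,t)$ is a prefix of this list, and so is the set of stored $G_\ell$-neighbors of a probing vertex.

A sweep has parameters $q\in(0,1]$ and $\tau>0$, and a positive integer $\Lambda_\ell$ for each literal. The \emph{short list} of $\ell$ consists of the first $\Lambda_\ell$ entries of its list, or of all entries if there are fewer. Lists do not change during the sweep. Put
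\[
L=100\ln(mn),\qquad \rho=\min\{1,L/\tau\}.
\]
Algorithm~\ref{alg:sweep} defines the sweep. We explain later how to run it while keeping only the marked entries of the short lists of sampled literals.

\begin{algorithm}
\DontPrintSemicolon
\caption{A sweep}\label{alg:sweep}
Independently put each literal in $Q$ with probability $q$, and mark each alive vertex with probability $\rho$. Let $M=\emptyset$.\;
\For{each probing vertex $v$, in stream order}{
Go through the literals $\ell\in Q$ with $v\in G_\ell$ in a fixed order, and concatenate the $G_\ell$-neighbors of $v$ in their short lists. Let $u$ be the first entry of this sequence that is marked and not matched by $M$, if there is one.\;
If $u$ exists, delete $v$.\;
If $v$ is marked and $u$ exists, add $uv$ to $M$ and delete all entries of the sequence up to and including $u$.\;
If $v$ is marked and $u$ does not exist, delete all entries of the sequence.\;
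}
\end{algorithm}

A marked vertex is deleted if and only if it is matched. The first lemma says that a sweep is cheap. Its charging argument is in the spirit of Pitt's randomized vertex cover algorithm \cite{Pitt85}.

\begin{lemma}\label{lem:cost}
Let $D^\star$ be the number of vertices of $V^\star$ that a sweep deletes. The expected numbers of stored and of probing vertices that it deletes are both equal to $\E|M|/\rho$. Moreover, $\E|M|/\rho\le\E D^\star\le2\opt$.
\end{lemma}

\begin{proof}
Whether a vertex is deleted does not depend on its own mark. For a probing vertex this is immediate. For stored vertices, note that only marked probing vertices change $M$ or delete stored vertices. When they search for $u$, they read the marks only of entries that they delete.

It follows that $\prob{w\text{ is matched}}=\rho\cdot\prob{w\text{ is deleted}}$ for every vertex $w$. Summing over either side proves the first statement. Every edge of $M$ has an endpoint in $V^\star$, so summing over $V^\star$ proves the second.
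\end{proof}

Next we measure the progress made by a sweep. For any literal $\ell$, sampled or not, let $a_{\ell,t}$ be the number of surviving stored vertices of the biclique $(\ell,t)$ that lie in the short list of $\ell$. Let $b_{\ell,t}$ be the number of surviving probing vertices of this biclique, and let $b'_{\ell,t}$ be the number of those that are marked. Define
\[
\psi_\ell=\max\{\min(a_{\ell,t},b_{\ell,t}) : 0\le t\le m,\ b_{\ell,t}\ge\tau\},
\]
with $\psi_\ell=0$ if there is no such $t$. We call the sweep \emph{typical} if $b'_{\ell,t}\ge\rho b_{\ell,t}/2$ for all $(\ell,t)$ with $b_{\ell,t}\ge\tau$.

\begin{lemma}\label{lem:progress}
A sweep is typical with probability at least $1-(mn)^{-10}$, and
\[
\E\sum_\ell\psi_\ell\le16\left(\frac1q-1\right)\opt+\frac1n .
\]
\end{lemma}

\begin{proof}
If $\rho=1$, the sweep is always typical. Otherwise $\rho\tau=L$. The survival of a probing vertex is decided before its mark is read. Hence the marks of the successive probing survivors in a fixed biclique form an initial segment of a sequence of independent Bernoulli$(\rho)$ variables. For $k\ge\tau$, the first $k$ terms of this sequence sum to less than $\rho k/2$ with probability at most $e^{-L/8}$. A union bound over $\ell$, $t$ and $k\le m$ proves the first statement.

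Let $H_\ell$ be the subgraph of $G_\ell$ induced by the marked probing vertices and the marked entries of the short list of $\ell$. Label its edges by $\ell$. Order all labeled edges by probing vertex, then by label, then by rank in the list. Then $M$ is the greedy matching of the multigraph $\bigcup_{\ell\in Q}H_\ell$ in this order. Let $k_\ell$ be the number of edges of $M$ labeled $\ell$. Let $\nu_\ell$ be the size of a largest matching of $H_\ell$ that avoids the vertices of $M$. We compare $\nu_\ell$ first with $k_\ell$ and then with $\psi_\ell$.

\emph{Adding one literal to the sample.} We use an alternating path argument that is familiar from online matching \cite{KVV90}. Fix the marks and $Q\setminus\{\ell\}$. Let $M_0$ and $M_1$ be the greedy matchings without and with $\ell$, and suppose that $M_1$ has $k$ edges labeled $\ell$. The symmetric difference of $M_0$ and $M_1$ consists of paths and cycles. The earliest edge of each component must be labeled $\ell$. Otherwise both runs consider that edge, and one of them rejects it in favor of an earlier adjacent edge, which then lies in the same component.

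So there are at most $k$ components, and at most $2k$ vertices are matched by $M_1$ but not by $M_0$. Since $M_1$ is maximal, these vertices cover every edge of $H_\ell$ that avoids $M_0$. Thus $\nu_\ell\le2k$ and $k_\ell=0$ if $\ell\notin Q$, while $\nu_\ell=0$ and $k_\ell=k$ if $\ell\in Q$. This gives $\E\nu_\ell\le2(1/q-1)\E k_\ell$. By Lemma~\ref{lem:cost},
\begin{equation}\label{eq:nu}
\E\sum_\ell\nu_\ell\le2(1/q-1)\,\E|M|\le4\rho\,(1/q-1)\,\opt .
\end{equation}

\emph{Removing the marks.} Let $\mathcal F$ consist of $Q$, the marks of the probing vertices, and the deleted stored vertices together with their marks. This information determines $M$, $a_{\ell,t}$ and $b'_{\ell,t}$. As in the proof of Lemma~\ref{lem:cost}, it can be generated without reading the marks of the surviving stored vertices. Given $\mathcal F$, those marks are therefore still independent Bernoulli$(\rho)$ variables.

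Fix $t$, and write $a=a_{\ell,t}$ and $b'=b'_{\ell,t}$. Let $Z$ be the number of marked vertices among the $a$ stored survivors. Then $\nu_\ell\ge\min(Z,b')$. If $b'\ge1$, we have $\min(Z,b')\ge b'(1-(1-1/b')^Z)$, and so
\[
\E[\nu_\ell\mid\mathcal F]\ge b'\big(1-(1-\rho/b')^a\big)\ge b'\big(1-e^{-\rho a/b'}\big)\ge\tfrac12\min(\rho a,b').
\]
The resulting bound is trivial if $b'=0$. As it holds for every $t$, we get $\E\nu_\ell\ge\frac12\E\max_t\min(\rho a_{\ell,t},b'_{\ell,t})$. In a typical sweep this maximum is at least $\rho\psi_\ell/2$. By \eqref{eq:nu}, typical sweeps contribute at most $16(1/q-1)\opt$ to $\E\sum_\ell\psi_\ell$. The others contribute at most $2nm(mn)^{-10}\le1/n$.
\end{proof}

\paragraph{The $p$-pass algorithm.} Set
\[
r=2p-1,\qquad K=n^{1/(F_{r+2}-1)},\qquad \Gamma=(mn)^{1/h},\qquad s_j=K^{F_{j+2}-1}\quad(-1\le j\le r).
\]
Then $nK=n^{\sigma_p}$, $s_{-1}=s_0=1$, $s_r=n$, and $s_j=Ks_{j-1}s_{j-2}$ for $j\ge1$. Different literals can have very different numbers of occurrences, so each stage is run at all of the \emph{scales} $\lambda=\Gamma^k/n$, for $k=0,1,\ldots,h$. Every $\phi\in[1/n,m]$ has a unique scale with $\lambda\le\phi<\Gamma\lambda$, which we call the scale of $\phi$.

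\begin{algorithm}
\DontPrintSemicolon
\caption{A $p$-pass algorithm for \minsat}\label{alg:main}
\For{stage $j=r,r-1,\ldots,1$}{
The early vertices are stored if $j$ is odd, and the late vertices are stored if $j$ is even.\;
For each scale $\lambda$, run an independent sweep on the vertices that are alive at the start of the stage, with $q=1/s_{j-2}$, $\tau=\lambda s_{j-1}$ and $\Lambda_\ell=\Lambda=\lceil\Gamma\lambda s_j\rceil$.\;
A vertex is deleted in this stage if at least one of these sweeps deletes it.\;
}
Apply Lemma~\ref{lem:round} to the positions $t_\ell$ given by \eqref{eq:t} below.\;
\end{algorithm}

\paragraph{Implementation.} For every sweep we keep $Q$ and $M$. For every $\ell\in Q$ we keep the length of its list and the positions and ranks of the marked entries of its short list. If late vertices are stored, the short list is maintained as a window over the last $\Lambda_\ell$ entries seen.

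We also keep a \emph{frontier} $f_\ell$ for each $\ell\in Q$. A marked probing vertex that stops at an entry of the short list of $\ell$ \emph{reaches} the position of that entry. A marked probing vertex of $G_\ell$ that gets through all its neighbors in that short list without stopping reaches its own position. If early vertices are stored, $f_\ell$ is the largest position reached, initially $0$. Otherwise it is the smallest position reached, initially $m+1$.

These data tell us, whenever we see a clause, whether the sweep deletes one of its vertices.
\begin{itemize}
\item A stored vertex at position $i$ is deleted exactly when, for some $\ell\in Q$, it lies in the short list of $\ell$ and $i\le f_\ell$ (for late vertices, $i\ge f_\ell$). Membership in a short list is tested by counting list entries during the pass.
\item A probing vertex is deleted exactly when its sequence has a marked entry that is not matched to an earlier probing vertex.
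\end{itemize}
Applying these tests stage by stage recovers the status of a vertex in any later pass. No random choice has to be repeated.

Each pass handles one odd stage $j$, in decreasing order. When $C_i$ arrives, we do the following, skipping stages $r+1$ and $0$.
\begin{enumerate}
\item If $i^-$ is alive at the start of stage $j+1$, it probes the lists of that stage, which were built in the previous pass. If it is still alive, it joins the lists of stage $j$.
\item We determine whether $i^+$ is alive after stage $j+1$. This is already decided, because all its neighbors are at earlier positions. If it is alive, it probes the lists of stage $j$, which already contain all its stored neighbors. If it is still alive, it joins the lists of stage $j-1$.
\end{enumerate}
So all $2p-1$ stages fit into $p$ passes, and the running time is polynomial.

By the Chernoff bound, with probability $1-o(1)$ every sweep has $|Q|\le12nq+L$, and any $\Lambda$ consecutive entries of a list include at most $6\Lambda\rho+L$ marked ones. We abort if the memory exceeds what these bounds allow. Since $nq\ge1$ and $\Lambda\rho\le\Gamma Ls_j/s_{j-1}+1$, a sweep of stage $j$ keeps
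\[
O\left(L^2\,\Gamma\,\frac{n\,s_j}{s_{j-1}s_{j-2}}\right)=O(L^2\Gamma nK)
\]
entries. There are $r(h+1)$ sweeps, so the space is $\tO(\Gamma n^{\sigma_p})$.

In stage 1, early vertices are stored and $Q$ contains every literal. For a sweep of this stage, let $z_\ell$ be the position of the $\Lambda$th entry of the list of $\ell$, or $\infty$ if there is none. We record $z_\ell$ when that entry arrives, and we set
\begin{equation}\label{eq:t}
t_\ell=\max_{\text{sweeps of stage }1}\min(f_\ell,z_\ell).
\end{equation}
At the end, all early vertices of the biclique $(\ell,t_\ell)$ are deleted.

\paragraph{A potential function.} Let $A_{\ell,t}$ and $B_{\ell,t}$ be the numbers of stored and probing vertices in the biclique $(\ell,t)$ at the start of stage $j$. Here we count all alive vertices, whether or not they lie in a short list. For $j<r$ define
\begin{equation}\label{eq:phi}
\phi_j(\ell)=\max\left\{\frac1n,\ \max_t\ \min\left(\frac{A_{\ell,t}}{s_j},\frac{B_{\ell,t}}{s_{j-1}}\right)\right\},
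\end{equation}
and let $\phi_r(\ell)=42\,\opt/n$. All these values lie in $[1/n,m]$. Let $\mathcal D$ be the event that the sweep of stage $r$ at the scale of $42\,\opt/n$ deletes at most $40\,\opt$ stored vertices. By Lemma~\ref{lem:cost} and Markov's inequality, $\prob{\mathcal D}\ge19/20$. Let $\Psi_j(\ell)$ be the sum of $\psi_\ell$ over the sweeps of stage $j$.

\begin{lemma}\label{lem:potential}
If $\mathcal D$ holds, then $\phi_{j-1}(\ell)\le\phi_j(\ell)+\Psi_j(\ell)/s_{j-2}$ for all $\ell$ and all $2\le j\le r$.
\end{lemma}

\begin{proof}
Let $\phi=\phi_j(\ell)$, and consider the sweep of stage $j$ at the scale of $\phi$. It has $\tau\le\phi s_{j-1}$ and $\Lambda>\phi s_j$. Fix $t$ and drop the subscripts $\ell,t$. Of the $A$ stored and $B$ probing vertices of the biclique, let $A'$ and $B'$ be alive after the stage. Then $B'\le b\le B$. The two sides exchange roles in the next stage, so we must bound
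\[
T=\min(B'/s_{j-1},\,A'/s_{j-2}).
\]
If $b<\tau$, then $T\le\phi$. Suppose that $b\ge\tau$, so that $\min(a,b)\le\psi_\ell$.
\begin{itemize}
\item If $A\le\Lambda$, the stored side lies within the short list. Hence $A'\le a$ and $T\le\min(a,b)/s_{j-2}\le\psi_\ell/s_{j-2}$.
\item If $A>\Lambda$ and $j<r$, then \eqref{eq:phi} gives $B\le\phi s_{j-1}$. Hence $T\le\phi$.
\item If $A>\Lambda$ and $j=r$, then $A>42\,\opt$, which forces $B\le\opt$. By $\mathcal D$ we have $a\ge\Lambda-40\,\opt\ge b$. Hence $b\le\psi_\ell$ and $T\le\psi_\ell/s_{j-2}$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:last}
Suppose that $\mathcal D$ holds and that all sweeps of stage $1$ are typical. Then the biclique $(\ell,t_\ell)$ ends with at most $\phi_1(\ell)$ alive vertices.
\end{lemma}

\begin{proof}
Let $\phi=\phi_1(\ell)$, and consider the sweep of stage 1 at the scale of $\phi$. Let $t=\min(f_\ell,z_\ell)$ for this sweep. Only late vertices can be alive, and $t\le t_\ell$, so it suffices to show that $b_{\ell,t}\le\phi$.

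Suppose that $t=z_\ell$. Then $A_{\ell,t}=\Lambda>\phi s_1$, and the sweep has deleted all these stored vertices. If $r=1$, this contradicts $\mathcal D$. If $r>1$, then \eqref{eq:phi} gives $b_{\ell,t}\le B_{\ell,t}\le\phi s_0=\phi$.

Otherwise $t=f_\ell$. A marked probing vertex of $G_\ell$ that survives reaches its own position, so $b'_{\ell,t}=0$. Since the sweep is typical, $b_{\ell,t}<\tau\le\phi$.
\end{proof}

\paragraph{Putting it all together.} We can now prove both upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It remains to bound the cost. With probability at least $19/20-o(1)$, the event $\mathcal D$ holds, all sweeps are typical, and the algorithm does not abort. In that case Lemmas~\ref{lem:round}, \ref{lem:potential} and~\ref{lem:last} bound the cost by
\[
(\text{number of deleted vertices})+84\,\opt+\sum_{j=2}^r\sum_\ell\frac{\Psi_j(\ell)}{s_{j-2}} .
\]
By Lemma~\ref{lem:cost}, each sweep contributes at most $4\,\opt$ in expectation to the first term. By Lemma~\ref{lem:progress} with $q=1/s_{j-2}$, it contributes at most $17\,\opt$ to the last. There are $r(h+1)$ sweeps. By Markov's inequality, the displayed quantity is $O(ph)\cdot\opt$ with probability at least $9/10$. The total failure probability is less than $1/3$.
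\end{proof}

With a few more passes per stage, we can compute the potentials and dispense with the scales. Each vertex of $V^\star$ is then charged only once.

\begin{proof}[Proof of Theorem~\ref{thm:loglog} (upper bound)]
Let $s_j=2^{F_{j+2}-1}$, so that $s_j=2s_{j-1}s_{j-2}$. Let $r=O(\log\log n)$ be the least integer with $s_{r-1}\ge n$. We run stages $r,\ldots,1$, alternating the stored side as before. Now we define $\phi_j$ by \eqref{eq:phi} for all $0\le j\le r$, where $j=0$ refers to the final state. Let $\Phi_j=\sum_\ell\phi_j(\ell)$. Every biclique has a side of size at most $\opt$, so $\Phi_r\le2\,\opt$.

Stage $j$ computes all $\phi_j(\ell)$ in two passes. The first counts the alive late vertices of each $G_\ell$, and the second evaluates \eqref{eq:phi} with running counters. In two more passes the stage runs a single sweep with
\[
q=\min\{1,r/s_{j-2}\},\qquad \tau=\frac{\Phi_j\,s_{j-1}}{2nr},\qquad \Lambda_\ell=\lfloor\phi_j(\ell)s_j\rfloor+1 .
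\]
The case analysis in Lemma~\ref{lem:potential}, without its last case, gives
\[
\phi_{j-1}(\ell)\le\phi_j(\ell)+\frac{\Phi_j}{2nr}+\frac{\psi_\ell}{s_{j-2}} .
\]
By Lemma~\ref{lem:progress}, $\E\Phi_{j-1}\le(1+1/r)\E\Phi_j+16\,\opt/r+1/n$. Hence $\E\Phi_0=O(\opt)$. No vertex is deleted by two sweeps, so Lemma~\ref{lem:cost} bounds the expected total number of deleted vertices by $2|V^\star|=4\,\opt$.

In $O(1)$ final passes we compute $\phi_0(\ell)$ and the largest $t_\ell\le m$ for which the biclique $(\ell,t_\ell)$ has at most $\phi_0(\ell)$ alive early vertices. If $t_\ell=m$, it has no late vertices. Otherwise $C_{t_\ell+1}$ contains $\ell$ and not $\compl\ell$, so the bicliques $(\ell,t_\ell)$ and $(\ell,t_\ell+1)$ have the same late vertices. The latter biclique has more than $\phi_0(\ell)$ alive early vertices, so by \eqref{eq:phi} it has at most $\phi_0(\ell)$ alive late ones. Lemma~\ref{lem:round} now gives expected cost at most $4\,\opt+2\E\Phi_0=O(\opt)$.

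With probability $1-o(1)$, every stage keeps at most $\sum_{\ell\in Q}(6\Lambda_\ell\rho+L)$ entries. The expectation of this sum is $O(q\Phi_js_jL/\tau+nL)=O(nr^2L)$. We abort if the total over all stages exceeds a large constant times $nr^3L$. Markov's inequality, applied to the space and to the cost, completes the proof.
\end{proof}

\section{Space Lower Bounds}\label{sec:lb}

We consider two players, Alice and Bob, each of whom owns a set of \emph{slots}. The input of a player determines which variables are \emph{joined} to which of that player's slots. A solution gives each variable to one of the players. A slot is \emph{paid} if it is joined to a variable that was given to its owner, and the cost is the number of paid slots.

This is a special case of \minsat. Alice's slots are clauses of positive literals, Bob's slots are clauses of negative literals, and a variable is true when it is given to Alice. If Alice's clauses come first, a $p$-pass algorithm with $b$ bits of space yields a protocol with $r=2p-1$ alternating messages of $b$ bits each. The recipient of the last message outputs the solution.

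\paragraph{A packing gadget.} The next lemma lets a player superimpose many inputs so that each one suffers little interference from the others.

\begin{lemma}\label{lem:gadget}
Let $\beta$ be a sufficiently large integer, let $d\ge\beta^{13}$ be an integer, and let $R$ be a set of size $N=\beta^{(\beta+1)d}$. There are sets $I$ and $H$ with $|I|\ge N^{1-4/\beta}$ and $|H|\le N^{4/\beta}$, and for every $i\in I$ a permutation $\pi_i$ of $R$, a set $P_i\subseteq R$ and a map $\tg_i:P_i\to H$, such that:
\begin{enumerate}
\item[(a)] $|R\setminus P_i|\le N\exp(-d/(64\beta^{12}))$;
\item[(b)] if $i\ne i'$, $s\in P_i\cap P_{i'}$ and $\tg_i(s)=\tg_{i'}(s)$, then $\pi_{i'}(s)\notin\pi_i(P_i)$.
\end{enumerate}
\end{lemma}

For each $i$, joining $(s,\tg_i(s))$ to $\pi_i(s)$ gives a matching between $R\times H$ and $R$. These matchings form a matching contractor in the sense of \cite{ABLLW25}. Viewed another way, the pairs $(i,\pi_i(s))$ form a nearly complete bipartite graph, which the labels $(s,\tg_i(s))$ split into induced matchings. Alon et al.\ \cite{AMS13} constructed nearly complete graphs that split into induced matchings of size $N^{1-o(1)}$. We need the particular form above, with $d$ polynomial in the inverse of the loss in the exponent. The Appendix gives a self-contained proof that applies their geometric idea digit by digit.

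\paragraph{The hard instances.} Fix $\beta$ and $d$ as in Lemma~\ref{lem:gadget} and a positive integer $g$. Put
\[
K=\beta^{(\beta+1)d},\qquad \epsilon=\exp(-d/(64\beta^{12})),\qquad c_j=K^{F_j},\qquad W_j=c_0c_1\cdots c_j=K^{F_{j+2}-1}.
\]
For $j\ge1$, the set $R_j=[c_j]\times[c_{j-1}]$ has size $K^{F_{j+1}}$. We apply Lemma~\ref{lem:gadget} to it, with $F_{j+1}d$ in place of $d$, and obtain sets $I_j$ and $H_j$. Each $P_i$ misses at most an $\epsilon$ fraction of $R_j$.

In an instance of level $j$, one player is the \emph{leader} and the other is the \emph{follower}. The roles are exchanged from each level to the next. The following sets do not depend on the inputs:
\begin{itemize}
\item the set $X_j$ of variables, in which every $x$ has a \emph{cell} $\cell(x)\in[c_j]$;
\item the set $U_j$ of the leader's slots;
\item the set $[c_j]\times U_{j-1}$ of the follower's slots.
\end{itemize}
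Each player has $gW_j$ slots. We maintain the following \emph{locality} property: a variable $x$ is joined only to follower slots whose first coordinate is $\cell(x)$.

At level $0$ we have $c_0=1$ and $X_0=U_0=U_{-1}=[g]$. The leader has no input, and variable $x$ is joined to the leader's slot $x$. The follower's input is a \emph{secret} in $[g]$. The secret variable is joined to all $g$ slots of the follower. Giving only the secret variable to the leader costs $1$.

At level $j\ge1$ we set
\[
X_j=[c_j]\times X_{j-1}\times H_j,\qquad U_j=R_j\times U_{j-2},
\]
and the cell of a variable is its first coordinate. The leader's input is an array $(B^{i,y})$ of level-$(j-1)$ follower inputs, indexed by $i\in I_j$ and $y\in[c_j]$. The follower's input consists of a \emph{pointer} $\iota\in I_j$ and level-$(j-1)$ leader inputs $A^y$ for $y\in[c_j]$. For $y\in[c_j]$ and $x\in X_{j-1}$, write $s=(y,\cell(x))\in R_j$. The joins are as follows.
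\begin{itemize}
\item \emph{Leader.} For each $i\in I_j$ with $s\in P_i$: if $B^{i,y}$ joins $x$ to the slot $(\cell(x),u)$, then join $(y,x,\tg_i(s))$ to the slot $(\pi_i(s),u)$.
\item \emph{Follower.} If $s\in P_\iota$ and $A^y$ joins $x$ to the slot $u$, then join $(y,x,\tg_\iota(s))$ to the slot $(y,u)$.
\end{itemize}
Each player's joins depend only on that player's input, and locality is preserved.

We call the level-$(j-1)$ instance $(A^y,B^{\iota,y})$ the $y$th \emph{child}. Its variables, leader slots and follower slots are mapped into the parent by
\begin{equation}\label{eq:embed}
x\mapsto(y,x,\tg_\iota(s)),\qquad u\mapsto(y,u),\qquad (z,u)\mapsto(\pi_\iota(y,z),u),
\end{equation}
respectively. The first map is defined when $s\in P_\iota$. These maps preserve joins and the player who owns each slot. They are injective, and different children have disjoint images.

\begin{claim}\label{clm:opt}
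Every instance of level $j$ has a solution of cost at most $(1+jg\epsilon)W_j$.
\end{claim}

\begin{proof}
We have seen this for $j=0$. For $j\ge1$, take such a solution for every child. Give the image of each variable under \eqref{eq:embed} to the same player as the variable itself. Give all remaining variables to the follower; they are joined to none of the follower's slots.

Every paid slot of the follower is the image of a paid slot of a child. Now consider a variable $(y,x,\tg_\iota(s))$ that was given to the leader. Its joins that come from $i=\iota$ also lead to images of paid slots. If it has a join that comes from $i\ne\iota$, then $s\in P_i\cap P_\iota$ and $\tg_i(s)=\tg_\iota(s)$. By Lemma~\ref{lem:gadget}(b), the slot lies in $(R_j\setminus\pi_\iota(P_\iota))\times U_{j-2}$. This set has at most $\epsilon gW_j$ elements. The total cost is at most $c_j(1+(j-1)g\epsilon)W_{j-1}+\epsilon gW_j=(1+jg\epsilon)W_j$.
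\end{proof}

\paragraph{The secrets stay hidden.} Give the players independent uniform inputs of level $r$, with Alice as the leader. Consider a deterministic protocol with $r$ alternating messages of $b$ bits each, in which Alice speaks first. We number the messages $M_r,M_{r-1},\ldots,M_1$, so that $M_j$ is sent by the leader of level $j$. Let $\Pi$ be the whole transcript. The output is produced by the leader of level $0$.

Choose independent uniform indices $y_j\in[c_j]$ for $1\le j\le r$, and descend through the children $y_r,y_{r-1},\ldots,y_1$ to an instance of level $0$. We call that instance a \emph{leaf}. Let $A_j$ and $B_j$ be the inputs of the leader and the follower at level $j$ of this path. Let $\iota_j$ be the pointer in $B_j$, for $j\ge1$. Define
\[
T_j=(\iota_r,y_r,\ldots,\iota_{j+1},y_{j+1}),\qquad Z_j=(T_j,M_r,\ldots,M_{j+1}).
\]
We use two facts. First, $(A_j,B_j)$ is uniform and independent of $T_j$. Second, the full inputs of Alice and Bob are independent given $Z_j$, and also given $(Z_j,M_j)$. Indeed, fixing $T_j$ fixes certain entries of each player's input, and fixing a prefix of the transcript restricts the inputs to a combinatorial rectangle.

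Let $\delta_j$ be the expected total variation distance between the law of $B_j$ given $Z_j$ and the uniform law. Then $\delta_r=0$, and $\delta_0$ measures what the transcript and the path reveal about the secret $B_0$ of a random leaf.

\begin{lemma}\label{lem:hidden}
We have $\delta_0\le r\sqrt{rb\,/\,K^{F_{r+2}(1-4/\beta)}}$.
\end{lemma}

\begin{proof}
Let $D_j=\MI(A_j,B_j;\Pi\mid T_j)$, so that $D_r\le rb$. We begin with a standard direct sum step \cite{CSWY01}. Given $T_j$ and $\iota_j$, the $c_j$ children of $(A_j,B_j)$ are independent, and $y_j$ picks one of them uniformly. Therefore
\[
D_{j-1}\le\frac1{c_j}\MI(A_j,B_j;\Pi\mid T_j,\iota_j)\le\frac{D_j}{c_j},
\]
where the second inequality holds because $\iota_j$ is a function of $B_j$. It follows that $D_j\le rb/(c_{j+1}\cdots c_r)$.

Next we show that
\begin{equation}\label{eq:delta}
\delta_{j-1}\le\delta_j+\sqrt{D_j/(|I_j|c_j)} .
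\end{equation}
Write $A_j[i,y]$ for the entries of the array $A_j$, so that $B_{j-1}=A_j[\iota_j,y_j]$. Let $f(i,y)\in[0,1]$ be the total variation distance between the law of $A_j[i,y]$ given $(Z_j,M_j)$ and the uniform law. It is a function of $(Z_j,M_j)$. Given $(Z_j,M_j)$, the variables $A_j$, $\iota_j$ and $y_j$ are independent. Hence $\delta_{j-1}=\E f(\iota_j,y_j)$.

Given $Z_j$, the message $M_j$ depends only on the full input of the leader of level $j$, so it is independent of $\iota_j$. Thus the law of $\iota_j$ given $(Z_j,M_j)$ is on average within distance $\delta_j$ of uniform. Replacing $\iota_j$ by a uniform index, and using Pinsker's inequality and concavity, we get
\[
\delta_{j-1}\le\delta_j+\frac1{|I_j|c_j}\sum_{i,y}\E f(i,y)\le\delta_j+\sqrt{\frac1{|I_j|c_j}\sum_{i,y}\MI(A_j[i,y];Z_j,M_j)} .
\]
The entries of $A_j$ are independent, so the last sum is at most
\[
\MI(A_j;Z_j,M_j)=\MI(A_j;M_r,\ldots,M_j\mid T_j)\le D_j .
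\]
This proves \eqref{eq:delta}.

Finally, $F_j+\cdots+F_r=F_{r+2}-F_{j+1}$. For every $1\le j\le r$ we therefore have
\[
|I_j|\,c_jc_{j+1}\cdots c_r\ge K^{F_{j+1}(1-4/\beta)}K^{F_{r+2}-F_{j+1}}\ge K^{F_{r+2}(1-4/\beta)} .
\]
Summing \eqref{eq:delta} over $j$ completes the proof.
\end{proof}

A good solution, on the other hand, must nearly identify the secrets of most leaves.

\begin{lemma}\label{lem:comm}
Let $\alpha\ge1$, and suppose that $g\ge20\alpha$ and $rg\epsilon\le1$. Suppose that a randomized protocol with $r$ alternating messages of $b$ bits, in which the leader speaks first, finds an $\alpha$ approximation on every level-$r$ instance with probability at least $2/3$. Then $b\ge K^{F_{r+2}(1-4/\beta)}/(36r^3)$.
\end{lemma}

\begin{proof}
Fix the random bits so that the protocol succeeds on at least $2/3$ of the inputs. Put $y_0=1$, and call a leaf \emph{intact} if $(y_j,y_{j-1})\in P_{\iota_j}$ for all $1\le j\le r$. For fixed inputs, $\iota_j$ depends only on $y_r,\ldots,y_{j+1}$, while $(y_j,y_{j-1})$ is uniform in $R_j$. So all but an $r\epsilon$ fraction of the $W_r$ leaves are intact.

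The maps \eqref{eq:embed} carry the $g$ variables of an intact leaf all the way to level $r$, since at level $j-1$ their images lie in cell $y_{j-1}$. The images are determined by $T_0$. Let $S\subseteq[g]$ be the set of variables of the leaf whose images are given by the output to the leader of level $0$. If the leaf is not intact, let $S=\emptyset$. Define
\[
\chi=|S|/g+\mathbf 1[B_0\notin S]\in[0,2].
\]
An intact leaf accounts for at least $g\chi$ paid slots, and different leaves account for different slots. For any other leaf, $\chi=1$. When the protocol succeeds, its cost is at most $2\alpha W_r$ by Claim~\ref{clm:opt}. The average of $\chi$ over the leaves is then at most $2\alpha/g+r\epsilon\le3/20$. Hence $\E\chi\le3/20+2\cdot\frac13<5/6$.

Given $Z_0$, the set $S$ depends only on the full input of one player, and $B_0$ only on that of the other. They are therefore conditionally independent, and $\prob{B_0\in S}\le\E|S|/g+\delta_0$. This means that $\E\chi\ge1-\delta_0$. We conclude that $\delta_0>1/6$, and Lemma~\ref{lem:hidden} gives the bound.
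\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=2p-1$ and $F=F_{r+2}=F_{2p+1}$. Then $2\le F\le4^p\le(\log n)^{1/4}$. Let $\beta=\lceil\beta_0/\eta\rceil$, where $\beta_0\ge128$ is a constant large enough for Lemma~\ref{lem:gadget}. Let $d$ be the largest integer for which $K=\beta^{(\beta+1)d}$ satisfies
\[
K^{(F-1)(1+10/\beta)}\le n .
\]
For large $n$ we have $d\ge\ln n/(F\beta^2)$, and so
\[
d/\beta^{13}\ge\ln n/(F\beta^{15})=\Omega\big((\log n)^{0.15}\big).
\]
In particular $d\ge\beta^{13}$. Put $\alpha=\exp(d/\beta^{13})$ and $g=\lceil20\alpha\rceil$. Then $\alpha\ge n^{1/(F\beta^{15})}\ge n^{\gamma}$, with $c=(2\beta_0)^{-15}$. Since $\beta\ge128$, we have $\epsilon\le\alpha^{-2}$, and thus $rg\epsilon\le21r/\alpha\le1$.

We check the size of the instances. We have $\sum_{j=1}^rF_{j+1}=F_{r+3}-2\le2(F-1)$ and $2g\le\beta^{2d}\le K^{2/\beta}$. Hence
\[
|X_r|=gW_r\prod_{j=1}^r|H_j|\le gK^{(F-1)(1+8/\beta)}\le n/2 .
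\]
The number of clauses is $2gW_r\le n$. To make them distinct and nonempty, take $\lceil\log(n+1)\rceil$ new variables, and add a different nonempty set of them to each clause as positive literals. This does not lower the cost of any assignment, and setting the new variables to false restores the original cost. So an $\alpha$ approximation of the new instance restricts to one of the old instance. Unused variables bring the total to $n$.

The maximality of $d$ gives $n\le K^{(F-1)(1+10/\beta)(1+1/d)}\le K^{(F-1)(1+12/\beta)}$. By Lemma~\ref{lem:comm}, the space is at least
\[
\frac{K^{F(1-4/\beta)}}{36r^3}\ge\frac{n^{\sigma_p(1-16/\beta)}}{36r^3}\ge n^{\sigma_p-33/\beta}\ge n^{\sigma_p-\eta},
\]
where we used $\sigma_p\le2$ and $36r^3\le n^{1/\beta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the upper bound, apply Theorem~\ref{thm:upper} with $h$ tending to infinity slowly enough that the ratio is at most $\alpha$. For the lower bound, fix any $\eta\in(0,1]$. Then $\gamma$ is a positive constant, so $\alpha\le n^\gamma$ for large $n$, and Theorem~\ref{thm:lower} applies.
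\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog} (lower bound)]
Let $p\le\frac1{60}\log\log n$ and $\eta=(\log n)^{-1/25}$. Then $F_{2p+1}\le(\log n)^{1/30}$. For large $n$ we get $n^\gamma\ge2^{c(\log n)^{11/30}}\ge2^{(\log n)^{1/3}}$ and $\sigma_p-\eta\ge1+\frac12(\log n)^{-1/30}$. By Theorem~\ref{thm:lower}, a $p$-pass algorithm needs at least $n\cdot2^{(\log n)^{0.9}}$ space on streams with $m\le n$, which is not $\tO(n)$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{ACGMW15} K.~J. Ahn, G.~Cormode, S.~Guha, A.~McGregor, and A.~Wirth. Correlation clustering in data streams. In \emph{ICML}, 2015.

\bibitem{AMS13} N.~Alon, A.~Moitra, and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{J. Eur. Math. Soc.}, 15(5):1575--1596, 2013.

\bibitem{ABKNS25} S.~Assadi, S.~Behnezhad, C.~Konrad, K.~K. Naidu, and J.~Sundaresan. Settling the pass complexity of approximate matchings in dynamic graph streams. In \emph{SODA}, 2025. arXiv:2407.21005.

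\bibitem{ABLLW25} S.~Assadi, A.~Bernstein, Z.~Langley, L.~C. Lau, and R.~Wang. Streaming and communication complexity of load-balancing via matching contractors. In \emph{SODA}, 2025. arXiv:2410.16094.

\bibitem{AKNS24} S.~Assadi, C.~Konrad, K.~K. Naidu, and J.~Sundaresan. $O(\log\log n)$ passes is optimal for semi-streaming maximal independent set. In \emph{STOC}, 2024.

\bibitem{CSWY01} A.~Chakrabarti, Y.~Shi, A.~Wirth, and A.~Yao. Informational complexity and the direct sum problem for simultaneous message complexity. In \emph{FOCS}, 2001.

\bibitem{CGK26} F.~Chierichetti, M.~Giacchini, R.~Kumar, A.~Panconesi, E.~Tani, and A.~Tomkins. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026.

\bibitem{CGV20} C.-N. Chou, A.~Golovnev, and S.~Velusamy. Optimal streaming approximations for all Boolean Max-2CSPs and Max-$k$SAT. In \emph{FOCS}, 2020.

\bibitem{FMW25} Y.~Fei, D.~Minzer, and S.~Wang. A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399, 2025.

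\bibitem{HMT26} G.~Hoppenworth, S.~Mahabadi, and J.~Tarnawski. Improved sparsification for load balancing. arXiv:2611.39329, 2026.

\bibitem{KVV90} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.

\bibitem{KKM94} R.~Kohli, R.~Krishnamurti, and P.~Mirchandani. The minimum satisfiability problem. \emph{SIAM J. Discrete Math.}, 7(2):275--283, 1994.

\bibitem{LMTU16} E.~Liberty, M.~Mitzenmacher, J.~Thaler, and J.~Ullman. Space lower bounds for itemset frequency sketches. In \emph{PODS}, 2016.

\bibitem{MR96} M.~V. Marathe and S.~S. Ravi. On approximation algorithms for the minimum satisfiability problem. \emph{Inf. Process. Lett.}, 58(1):23--29, 1996.

\bibitem{Pitt85} L.~Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

\bibitem{SV26} A.~Sharma and S.~Velusamy. Characterizing streaming decidability of CSPs via non-redundancy. arXiv:2604.21922, 2026.

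\bibitem{Vel24} N.~Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. In \emph{SOSA}, 2024.

\bibitem{Vu24} H.~T. Vu. Revisiting maximum satisfiability and related problems in data streams. \emph{Theor. Comput. Sci.}, 982:114271, 2024. Preliminary version in \emph{COCOON}, 2022. arXiv:2208.09160.

\end{thebibliography}
\normalsize

\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Identify $R$ with $\{0,\ldots,\beta^{\beta+1}-1\}^d$, with addition modulo $\beta^{\beta+1}$. Greedily choose a code $\mathcal C\subseteq\{0,\ldots,\beta-2\}^d$ in which any two words differ in at least $d/\beta$ coordinates. A Hamming ball of radius $d/\beta$ has at most $(e\beta^2)^{d/\beta}$ points, so for large $\beta$,
\[
|\mathcal C|\ge(\beta-1)^d/(e\beta^2)^{d/\beta}\ge\beta^{d-3d/\beta}.
\]
Let
\[
I=\Big\{\sum_{j=0}^{\beta-1}\beta^jv_j : v_0,\ldots,v_{\beta-1}\in\mathcal C\Big\},\qquad \pi_i(s)=s-i .
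\]
Then $|I|=|\mathcal C|^\beta\ge N/\beta^{4d}\ge N^{1-4/\beta}$.

For $0\le j<\beta$, $i\in I$ and $y\in R$, define the following vectors in $[0,1)^d$, taking remainders in each coordinate:
\[
w_j(i)=\frac{i\bmod\beta^{j+1}}{\beta^{j+1}},\qquad z_j(y)=\frac{y\bmod\beta^{j+2}}{\beta^{j+2}} .
\]
Let $O_j(i,y)$ be the set of coordinates in which $z_j(y)+w_j(i)/\beta$ is at least $1$. Let $\mu_j(i)$ be the mean of $\langle w_j(i),z_j(y)\rangle$ over a uniform $y\in R$. We put $s$ in $P_i$ if $y=\pi_i(s)$ satisfies
\begin{equation}\label{eq:test}
|O_j(i,y)|\le\frac{2d}{\beta}\qquad\text{and}\qquad\big|\langle w_j(i),z_j(y)\rangle-\mu_j(i)\big|<\frac{d}{8\beta^6}\qquad\text{for all }j .
\end{equation}
For such $s$, let
\[
\tg_i(s)=\big(O_j(i,y),\ \lfloor\|w_j(i)\|_2^2\rfloor\big)_{0\le j<\beta}.
\]
The number of possible tags is at most $\big((e\beta/2)^{2d/\beta}\,d\big)^\beta\le\beta^{4d}\le N^{4/\beta}$.

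To prove (a), take $y$ uniform in $R$. The coordinates of $z_j(y)$ are independent, and each coordinate belongs to $O_j(i,y)$ with probability at most $1/\beta$. By the Chernoff bounds, \eqref{eq:test} fails with probability at most
\[
\beta\left(e^{-2d/\beta^2}+2e^{-d/(32\beta^{12})}\right)\le e^{-d/(64\beta^{12})},
\]
since $d\ge\beta^{13}$ and $\beta$ is large.

To prove (b), let $y=\pi_i(s)$ and $y'=\pi_{i'}(s)$. Let $j$ be the largest index at which the codewords $v_j$ of $i$ and $v'_j$ of $i'$ differ. Write $w=w_j(i)$, $w'=w_j(i')$, $z=z_j(y)$ and $z'=z_j(y')$. By the choice of $j$, we have $i-i'=\beta^{j+1}(w-w')$ as integer vectors.

Since $y+i$ and $y'+i'$ agree modulo $\beta^{j+2}$, the vectors $z+w/\beta$ and $z'+w'/\beta$ agree modulo $1$. Both lie in $[0,2)^d$. The tags are equal, so these two vectors are at least $1$ in the same coordinates. They are therefore equal, and
\[
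z'-z=(w-w')/\beta .
\]
In each coordinate where $v_j$ and $v'_j$ differ, $i$ and $i'$ differ by at least
\[
\beta^j-(\beta-2)\frac{\beta^j-1}{\beta-1}\ge\beta^{j-1},
\]
so $w$ and $w'$ differ by at least $\beta^{-2}$. There are at least $d/\beta$ such coordinates, which gives $\|w-w'\|_2^2\ge d/\beta^5$. Equality of the tags also gives $\|w\|_2^2-\|w'\|_2^2>-1$. Hence
\[
\langle w,z'\rangle-\langle w,z\rangle=\frac{\|w-w'\|_2^2+\|w\|_2^2-\|w'\|_2^2}{2\beta}\ge\frac{d/\beta^5-1}{2\beta}\ge\frac{d}{4\beta^6}.
\]
The pair $(i,y)$ satisfies \eqref{eq:test}, so the pair $(i,y')$ violates it. This says that $\pi_{i'}(s)=y'\notin\pi_i(P_i)$.
\end{proof}

\end{document}
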